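# STRICT COST SHARES FROM WEAK ONES, WITH AN APPLICATION TO TWO-EDGE-CONNECTED NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict cost shares drive the sampling algorithms for rent-or-buy and two-stage stochastic optimization. We characterize the problems that admit them. Consider any monotone covering problem that is closed under merging requests and under making elements free. We show that it has a constant-factor approximation algorithm with constant group-strict cost shares, both in expectation, if and only if some random-order online algorithm saves a fixed fraction of the cost of serving each request separately, up to an additive constant multiple of the optimum. The reduction is black-box, and it preserves polynomial time when the problem has a polynomial-time constant-factor approximation. We use it to obtain constant group-strict cost shares for survivable network design in general graphs with edge-connectivity requirements at most two, where the known bounds were polylogarithmic. For this problem we deduce constant ratios in the rent-or-buy, two-stage stochastic, and single-sample online models. The constants are large, and higher requirements remain open.

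**Key words.** approximation algorithms, strict cost shares, stochastic optimization, online algorithms, survivable network design

**AMS subject classifications.** 68W20, 68W25, 68W27

## 1. Introduction.

In a *covering problem* we are given a finite set $E$ of elements with costs $c_e\ge 0$ and a list $R=(g_1,\dots,g_n)$ of *groups*. A group is a monotone condition on subsets of $E$: it is satisfied by $E$, and by every superset of a set that satisfies it. The goal is to find a cheapest set that satisfies all groups. For $H\subseteq E$, let $\mathsf{opt}(R\mid H)$ be the least cost of a set $F$ such that $H\cup F$ satisfies all groups. We write $\mathsf{opt}(R)$ when $H=\emptyset$, and $R_{-j}$ for the list without $g_j$.

Throughout, a *problem* is a family of such instances that is closed under two operations:

- setting the costs of some elements to zero;
- replacing $R$ by any list whose members are conjunctions of groups of $R$.

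In statements about running time, we assume that both operations take polynomial time.

Our main example is *survivable network design*. Here $E$ is the edge set of an undirected graph $G=(V,E)$, and a group is a set of vertex pairs. Each pair has a requirement $r\ge1$ and must be joined by $r$ edge-disjoint paths. An edge can be bought only once. If all requirements equal one, this is the Steiner forest problem. We write $\mathrm{SND}_2$ for the problem with requirements in $\{1,2\}$.

A randomized algorithm ALG is *$\alpha$-approximate* if its output is always feasible and has expected cost at most $\alpha\cdot\mathsf{opt}(R)$. It is *$\beta$-group-strict* if every instance has cost shares $\xi_1,\dots,\xi_n\ge0$ with

(a) $\sum_j\xi_j\le\mathsf{opt}(R)$, and

(b) $\mathbf E[\mathsf{opt}(g_j\mid \mathrm{ALG}(R_{-j}))]\le\beta\,\xi_j$ for all $j$.

Such shares exist exactly when the left-hand sides of (b) sum to at most $\beta\cdot\mathsf{opt}(R)$. This is the definition used by Fleischer, Könemann, Leonardi, and Schäfer [4], taken in expectation and with arbitrary groups. The algorithm is told how the input is divided into groups.

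Constant $\alpha$ and $\beta$ give constant-factor approximations in two models [10, 11].

- In the *rent-or-buy* model, group $g_j$ has a demand $d_j$ and must be assigned a satisfying set $F_j$. Element $e$ then costs $c_e\min\{M,\sum_{j:e\in F_j}d_j\}$, for a given $M\ge1$.
- In the *two-stage stochastic* model, we buy elements before seeing a random group and complete the solution afterwards at $\sigma\ge1$ times the original prices. The distribution is available only through samples.

The difficulty is to achieve approximation and strictness at once, because buying more helps the second and hurts the first. For Steiner forests, Fleischer et al. [4] resolve this by charging each edge of the primal-dual solution to two witnesses and following the execution with and without a group. Arguments of this kind depend on the details of one algorithm. They leave open which problems have strict cost shares, and they have not been extended to higher connectivity in general graphs.

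**Online models.** An online algorithm receives the groups one at a time and must satisfy each on arrival. Purchases are irrevocable. In the *random-order* model, a list of unknown length arrives in uniformly random order. In the *single-sample* model, the groups are drawn independently from unknown distributions and arrive in any order. The algorithm first sees one sample from each distribution, and its expected cost is compared with the expected offline optimum.

The trivial online strategy serves each group on its own, at total cost
$$\mathsf{solo}(R)=\sum_{j}\mathsf{opt}(g_j).$$
Clearly $\mathsf{opt}(R)\le\mathsf{solo}(R)\le n\cdot\mathsf{opt}(R)$. We define $\mathsf{solo}(R\mid H)$ in the same way.

**Our contributions.** We show that the conflict between approximation and strictness can be resolved once and for all. Let $C,K\ge1$ and $0<\gamma\le1$. A *$(C,K,\gamma)$-weak scheme* is a randomized algorithm W, whose output need not be feasible, such that on every instance
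$$\mathbf E[c(\mathrm W(R))]\le C\cdot\mathsf{solo}(R),\tag{1}$$
$$\sum_j\mathbf E[\mathsf{opt}(g_j\mid \mathrm W(R_{-j}))]\le(1-\gamma)\,\mathsf{solo}(R)+K\cdot\mathsf{opt}(R).\tag{2}$$
A weak scheme may have approximation ratio $\Omega(n)$. It may also leave 99% of the cost of an omitted group in place. If $\gamma=0$ were allowed, buying nothing would qualify. Our main result is the following.

**THEOREM 1.** *For every problem, the following are equivalent.*

(i) *There is an $O(1)$-approximate and $O(1)$-group-strict algorithm.*

(ii) *There is a $(C,K,\gamma)$-weak scheme for some constants $C$, $K$, and $\gamma>0$.*

(iii) *Some random-order online algorithm has expected cost at most $(1-\gamma)\,\mathsf{solo}(R)+K\cdot\mathsf{opt}(R)$ for some constants $K$ and $\gamma>0$.*

(iv) *Some random-order online algorithm has expected cost $O\big(1+\log\frac{\mathsf{solo}(R)}{\mathsf{opt}(R)}\big)\cdot\mathsf{opt}(R)$.*

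(v) *There is an $O(1)$-competitive single-sample online algorithm.*

*If the problem has a polynomial-time constant-factor approximation algorithm, the five statements remain equivalent when restricted to polynomial-time algorithms.*

The equivalence of (iii) and (iv) is a dichotomy for random-order algorithms. Either the competitive ratio is at most logarithmic in $\mathsf{solo}/\mathsf{opt}$, or no algorithm saves a fixed fraction over the trivial strategy in the sense of (iii).

Weak schemes are much easier to design than strict ones, which lets us go beyond Steiner forests.

**THEOREM 2.** *There is a randomized polynomial-time algorithm for $\mathrm{SND}_2$ in general graphs that is $O(1)$-approximate and $O(1)$-group-strict, where a group is any set of pairs.*

Table 1 lists the consequences. The constants in Theorem 2 are below $10^{13}$, and we have not tried to reduce them. We do not obtain such a result for requirements of three or more, because section 3.3 relies on the tree structure of bridges.

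*Table 1. Guarantees for $\mathrm{SND}_2$ in general graphs, with $n$ groups. The earlier bounds known to us all come from online algorithms, beginning with [8].*

| Guarantee | Earlier | This paper |
|---|---|---|
| Approximation and group-strictness | $\mathrm{polylog}\,\lvert V\rvert$ | $O(1)$ |
| Rent-or-buy | $\mathrm{polylog}\,\lvert V\rvert$ | $O(1)$ |
| Two-stage stochastic, $\lfloor\sigma\rfloor$ samples | $\mathrm{polylog}\,\lvert V\rvert$ | $O(1)$ |
| Single-sample online | $\mathrm{polylog}\,\lvert V\rvert$ | $O(1)$ |
| Random-order online | $\mathrm{polylog}\,\lvert V\rvert$ | $O(\log n)$ |

**Related work.** Strict cost shares were introduced by Gupta, Kumar, Pál, and Roughgarden [10]. They were applied to stochastic optimization in [11] and to online problems with known distributions in [5]. For Steiner forests, Fleischer et al. [4] obtain $\alpha=2$, with $\beta=3$ for single pairs and $\beta=4$ for terminal sets. Gupta and Kumar [9] obtain constants for arbitrary sets of pairs, under a stronger definition in which the algorithm does not see the division into groups. Section 3.2 yields a short proof of their result for our definition.

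Gupta, Krishnaswamy, and Ravi [8] study higher connectivity. They give constant strictness for special cases, including uniform requirements in complete metric graphs. For general graphs they derive polylogarithmic bounds from an online algorithm. Later work on online augmentation includes [12, 15]. Gupta, Kehne, and Levin [7] reduce the single-sample model to the random-order model for a broad class of problems. The reductions in [7, 8] inherit the competitive ratio of the online algorithm, and this ratio is $\Omega(\log n)$ already for Steiner trees in random order [5]. Theorem 1 does not inherit it.

Theorem 1 is analogous to Schapire's equivalence of weak and strong learning [16]. The obstacle specific to our setting is that every round of improvement must be paid for, and $\log n$ rounds may be needed. Section 3 uses the clustering procedure of Bateni, Hajiaghayi, and Marx [1] and the idea of witnesses from [4]. Connecting each terminal cheaply to the other terminals is familiar from single-source problems [3, 8]. Voting over random subsamples is known in learning as bagging [2].

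**Outline of paper.** Section 2 proves Theorem 1 and records its consequences. Section 3 constructs a weak scheme for $\mathrm{SND}_2$. Section 4 shows that $\mathsf{solo}/\mathsf{opt}$ cannot be replaced by $n$ in statement (iv).

## 2. From weak schemes to strict cost shares.

Fix a $\rho$-approximation algorithm for the problem. If running time is ignored, take $\rho=1$. Every reduction in this section makes polynomially many calls to the algorithms it is given.

An $\alpha$-approximate and $\beta$-group-strict algorithm is an $(\alpha,\beta,1)$-weak scheme, so (i) implies (ii). For the converse we look at the list only through random draws. This removes the need to compare two executions.

**LEMMA 1.** *Let $a\ge0$ and $b\ge1$. Suppose that for every $n$ there is a procedure $\Pi_n$ that accesses the list only through a fixed number, at most $n/2$, of independent uniform draws, and outputs a set $H$. Suppose that $\mathbf E[c(H)]\le a\cdot\mathsf{opt}(R)$ on every nonempty list, and that $\mathbf E[\mathsf{solo}(R\mid H)]\le b\cdot\mathsf{opt}(R)$ on every list of length $n$. Then there is a $(\rho+a)$-approximate and $2b$-group-strict algorithm.*

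*Proof.* On the empty list, ALG returns $\emptyset$. On a list of length $n-1\ge1$, it returns the output of $\Pi_n$ together with a $\rho$-approximate solution. The approximation bound is immediate, and so is strictness for lists of length one.

Let $R$ have length $n\ge2$, and run $\Pi_n$ on $R$. With probability at least $1/2$, index $j$ is never drawn. Conditioned on this event, the run is distributed as a run on $R_{-j}$. Hence
$$\mathbf E[\mathsf{opt}(g_j\mid\mathrm{ALG}(R_{-j}))]\le2\,\mathbf E[\mathsf{opt}(g_j\mid H)].$$
Summing over $j$ proves the lemma. ∎

### 2.1. One round.

Let W be a $(C,K,\gamma)$-weak scheme, and put
$$m=\lceil4K/\gamma\rceil,\qquad N=\lceil\gamma^{-1}\ln m\rceil .$$
A *batch of size $s$* is the conjunction of $s$ independent uniform draws from $R$. Our procedure maintains a growing set $H$, initially empty. At each point of the procedure, define
$$u(s)=\mathbf E[\mathsf{opt}(g\mid H)],$$
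where $g$ is a fresh batch of size $s$ and the expectation is over both $g$ and $H$. Then $u(s)\le\mathsf{opt}(R)$. Moreover, $u(s)$ is nondecreasing in $s$ and never increases as the procedure advances.

The operation $\mathrm{ROUND}(s,q)$ repeats the following $N$ times: draw $q-1$ fresh batches of size $s$, run W on this list with the elements of $H$ made free, and add the output to $H$.

**LEMMA 2.** *Let $u$ and $u'$ be the values before and after $\mathrm{ROUND}(s,q)$. The round has expected cost at most $NCq\,u(s)$, and*
$$u'(s)\le\frac{u(s)}m+\frac m{4q}\,u(qs).\tag{3}$$

*Proof.* Consider the first repetition. By (1), its expected cost is at most $C(q-1)u(s)$. Append a $q$th independent batch to the list, apply (2) with $H$ free, and take expectations. The batches are independent and identically distributed, so each of the $q$ terms on the left has the same expectation, namely the new value of $u(s)$. On the right, $\mathsf{solo}$ has expectation $q\,u(s)$ and $\mathsf{opt}$ has expectation $u(qs)$. The new value of $u(s)$ is therefore at most
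$$(1-\gamma)u(s)+\frac Kq\,u(qs).$$
The same holds in later repetitions, and the values of $u$ only decrease. Now use $(1-\gamma)^N\le1/m$ and $K/\gamma\le m/4$. ∎

### 2.2. Two sweeps.

We want $u(1)=O(\mathsf{opt}(R)/n)$. Repeating $\mathrm{ROUND}(1,q)$ with $q$ of order $n$ would achieve this, but at far too high a cost. We therefore first make small batches cheap, moving from large batches to small ones. We then reduce $u(1)$ using lists of increasing length. The first sweep makes the costs of both sweeps geometric series.

**THEOREM 3.** *A $(C,K,\gamma)$-weak scheme yields an algorithm that is $(\rho+CNm^2)$-approximate and $6Nm^2$-group-strict.*

*Proof.* We construct $\Pi_n$ for Lemma 1, with $a=CNm^2$ and $b=3Nm^2$. If $n<6N$, the procedure buys nothing, which suffices because $\mathsf{solo}(R)\le n\cdot\mathsf{opt}(R)$. Otherwise let $p\ge0$ be the largest integer with $6Nm^p\le n$, and let $s_i=m^{p-i}$ for $0\le i\le p$. The procedure has two parts.

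1. *Downward Sweep:* For $i=1,\dots,p$, execute $\mathrm{ROUND}(s_i,m)$.
2. *Upward Sweep:* For $i=p-1,\dots,0$, execute $\mathrm{ROUND}(1,s_i)$.

Since $m\ge4$, the number of draws is at most $2N\sum_is_i\le3Nm^p\le n/2$.

Write $B=\mathsf{opt}(R)$. We claim that from round $i$ of the Downward Sweep onwards,
$$u(s_i)\le2^{-i}B.\tag{4}$$
For $i=0$ this holds from the start. Before round $i$, we have $u(s_i)\le u(s_{i-1})\le2^{-(i-1)}B$ by induction. As $ms_i=s_{i-1}$, inequality (3) multiplies this bound by $1/m+1/4\le1/2$. This proves (4). The sweep has expected cost at most
$$\sum_{i\ge1}NCm\,2^{-(i-1)}B= 2NCmB\le\tfrac12NCm^2B.$$

For the Upward Sweep, put
$$\theta_i=\frac{m\,2^{-i}B}{2s_i},\qquad\text{so that}\qquad\theta_{i+1}=\frac m2\,\theta_i.$$
At its start, $u(1)\le\theta_p$ by (4). If $u(1)\le\theta_{i+1}$ before round $i$, then by (3) and (4) its value afterwards is at most
$$\frac{\theta_{i+1}}m+\frac m{4s_i}\,2^{-i}B=\theta_i .$$
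Round $i$ has expected cost at most $NCs_i\theta_{i+1}=\frac14NCm^2\,2^{-i}B$. This sweep therefore also costs at most $\frac12NCm^2B$.

Nothing so far depends on the length of $R$. If that length is $n$, then at the end
$$\mathbf E[\mathsf{solo}(R\mid H)]=n\,u(1)\le6Nm^{p+1}\theta_0=3Nm^2B.\qquad∎$$

### 2.3. Online and stochastic algorithms.

*Proof of Theorem 1.* We have shown that (i) and (ii) are equivalent. Where (i) is assumed below, let ALG be $\alpha$-approximate and $\beta$-group-strict.

(i) ⇒ (iv). Serve each arrival by a $\rho$-approximate augmentation. Whenever the number $t$ of arrivals is a power of two, also buy the output of ALG on these $t$ groups. A random sublist of length $t$ has expected optimum at most
$$o_t=\min\{\mathsf{opt}(R),\ t\cdot\mathsf{solo}(R)/n\}.$$
The first $t$ arrivals and any one later arrival form a uniformly random ordered sublist. By strictness and symmetry, the later arrival has expected cost at most $\rho\beta\,o_{t+1}/(t+1)$. Thus the purchase at time $t$ and the next $t$ arrivals cost at most $(\alpha+2\rho\beta)o_t$ in expectation. The first arrival costs at most $\rho\cdot\mathsf{opt}(R)$. The sum of $o_t$ over powers of two $t\le n$ is $O(1+\log(\mathsf{solo}(R)/\mathsf{opt}(R)))\cdot\mathsf{opt}(R)$.

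(iv) ⇒ (iii). For every $A$ there is a $K$ such that $A(1+\log x)\le x/2+K$ for all $x\ge1$.

(iii) ⇒ (ii). Let W run the online algorithm on a random permutation of its input and return everything that was bought. Then (1) holds with $C=1+K$. Deleting $g_j$ from a random permutation of $R$ leaves a random permutation of $R_{-j}$. With the same internal randomness, the two runs agree until $g_j$ arrives. Hence $\mathsf{opt}(g_j\mid\mathrm W(R_{-j}))$ is at most the amount paid at the arrival of $g_j$. Summing over $j$ gives (2).

(i) ⇒ (v). Let $S$ be the list of samples, and let $J$ be a uniformly random set of indices. Buy $\mathrm{ALG}(S_J)$ and $\mathrm{ALG}(S_{\bar J})$, and serve each arrival by a $\rho$-approximate augmentation of this initial purchase. For $j\notin J$, the real group $g_j$ and its sample $S_j$ are identically distributed and independent of $S_J$. Also, $J$ and $J\cup\{j\}$ are equally likely. Hence
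$$\mathbf E\sum_{j\notin J}\mathsf{opt}(g_j\mid\mathrm{ALG}(S_J))=\mathbf E\sum_{j\in J}\mathsf{opt}(S_j\mid\mathrm{ALG}(S_{J\setminus\{j\}}))\le\beta\,\mathbf E[\mathsf{opt}(S)].$$
The same holds for $\bar J$, so the competitive ratio is at most $2(\alpha+\rho\beta)$.

(v) ⇒ (i). Let the competitive ratio be $A\ge1$. We use Lemma 1. For $n<4$, buy nothing. Otherwise let $t=\lfloor n/4\rfloor$, make $2t$ draws, and run the online algorithm with $t$ of them as samples and the others as arrivals. Its output $H$ has expected cost at most $A\cdot\mathsf{opt}(R)$. Each arrival has expected cost at least $\mathbf E[\mathsf{solo}(R\mid H)]/n$, because the set bought before it is contained in $H$. Hence $\mathbf E[\mathsf{solo}(R\mid H)]\le8A\cdot\mathsf{opt}(R)$. ∎

The arguments of [10, 11] apply unchanged to strictness in expectation. We include them for completeness.

**COROLLARY 1.** *An $\alpha$-approximate and $\beta$-group-strict algorithm gives expected approximation ratio $\alpha+\rho\beta$ in the rent-or-buy model, and in the two-stage stochastic model with $\lfloor\sigma\rfloor$ samples.*

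*Proof.* Let $Z^*$ be the optimum value. For rent-or-buy, put $g_j$ into a list $S$ with probability $p_j=\min\{1,d_j/M\}$. Buy $\mathrm{ALG}(S)$, and rent a $\rho$-approximate augmentation for every other group. The sets that an optimal solution assigns to the groups of $S$ show that $M\,\mathbf E[\mathsf{opt}(S)]\le Z^*$. Buying thus costs at most $\alpha Z^*$. Since $d_j(1-p_j)\le Mp_j$, renting costs at most
$$\rho M\,\mathbf E\sum_{g_j\in S}\mathsf{opt}(g_j\mid\mathrm{ALG}(S_{-j}))\le\rho\beta Z^*.$$

In the stochastic model, $t$ independent samples have expected optimum at most $\max\{1,t/\sigma\}Z^*$. Run ALG on $t=\lfloor\sigma\rfloor$ samples, at expected cost at most $\alpha Z^*$. By strictness and symmetry, the second stage costs at most $\sigma\rho\beta/(t+1)$ times the expected optimum for $t+1$ samples. This is at most $\rho\beta Z^*$. ∎

## 3. A weak scheme for two-edge-connected networks.

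For $X\subseteq V$ and $F\subseteq E$, let $\delta_F(X)$ be the set of edges of $F$ with exactly one end in $X$, and let $\delta(X)=\delta_E(X)$. We use two classical results.

**THEOREM 4** (Jain [13]). *Suppose $x\in[0,1]^E$ satisfies $x(\delta(X))\ge r$ whenever $X$ separates a pair with requirement $r$. Then there is a feasible network of cost at most $2\sum_ec_ex_e$. A deterministic polynomial-time algorithm finds a network that meets this bound for every such $x$.*

**THEOREM 5** (Lovász [14]). *Let $v$ be a vertex of a multigraph in which all degrees are even. The edges at $v$ can be paired, and each pair $av,vb$ replaced by an edge $ab$, so that the edge-connectivity between any two other vertices is unchanged.*

Sets of indices stand for sublists of $R$. Let $F_Q$ be the output of Jain's algorithm on the sublist $Q$. It depends only on that sublist, and $c(F_Q)\le2\,\mathsf{opt}(R)$. The *pieces* of group $j$ are the connected components of $F_{\{j\}}$. The *weight* of a piece is its cost. Its *terminals* are the ends of pairs of $g_j$ that it contains. Each pair of $g_j$ is satisfied by a single piece.

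The scheme first buys the pieces of a random half of the groups and joins them into clusters. We will show that an omitted group can then be served cheaply, except that it may depend on bridges of these clusters. A second step protects the bridges that matter.

### 3.1. Gathering the pieces.

The next lemma is the prize-collecting clustering of [1], which is based on the primal-dual method of [6]. We include the short proof.

**LEMMA 3.** *Given potentials $\phi_v\ge0$ on the vertices, one can find in polynomial time a forest $Y$ with $c(Y)\le2\sum_v\phi_v$ and the following property. For every connected subgraph $L$, all vertices of $L$, except for a set of total potential at most $c(L)$, lie in one component of $Y$.*

*Proof.* Start with singleton clusters. A cluster is *active* while it contains unspent potential. Each active cluster $X$ raises a variable $y_X$ at unit rate and pays for it from the potential of one of its vertices. When an edge $e$ between two clusters satisfies $\sum_{X:e\in\delta(X)}y_X=c_e$, add it to the forest and merge the clusters. Stop when all potential is spent. Call a cluster *dead* if it was inactive at some time. As long as some dead cluster is left by exactly one forest edge, delete that edge. Let $Y$ be the result.

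At any time, $Y$ induces a forest on the current clusters in which no inactive cluster is a leaf. The active clusters therefore have average degree at most two. This gives $c(Y)\le2\sum_Xy_X=2\sum_v\phi_v$.

Call a vertex of $L$ *exhausted* if every cluster for which it paid is left by an edge of $L$. The exhausted vertices have total potential at most $c(L)$. Let $u$ and $v$ be two other vertices of $L$. Each paid for a cluster containing all of $L$, so they are joined by a path before the deletions. Suppose an edge of this path is deleted. The first such deletion is caused by a dead cluster $D$ that contains exactly one of the two vertices, say $u$. But every cluster for which $u$ paid is contained in $D$, a contradiction. ∎

The procedure $\mathrm{GATHER}(Q_0)$ buys all pieces of the groups in $Q_0$ and makes their edges free. It adds the weight of each piece to the potential of one of its vertices, and then buys the forest of Lemma 3. Its output $U$ satisfies
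$$c(U)\le3\sum_{j\in Q_0}c(F_{\{j\}})\le6\,\mathsf{solo}(R).\tag{5}$$

For the analysis, fix an index set $Q$ and a network $O$ that is feasible for $Q$. For each component $A$ of $O$, walk around a spanning tree of $A$. This lays $A$ out on a segment of length at most $2c(A)$, where each vertex is placed at its first visit. An *interval* is a closed subinterval $I$ of such a segment, possibly of length $|I|=0$. A piece *meets* $I$ if one of its terminals is placed in $I$.

For $S\subseteq Q$, let $\nu_S(I)$ be the total weight of the pieces of groups in $S$ that meet $I$. A terminal is *$S$-anchored* if $\nu_S(I)>3|I|$ for every interval $I$ that contains it.

Let $U=\mathrm{GATHER}(Q_0)$ and $S_0=Q\cap Q_0$. For a component $A$ of $O$, consider the pieces of groups in $S_0$ that meet the segment of $A$. Let $\mathrm{main}(A)$ be the component of $(V,U)$ that holds the largest total weight of these pieces, with ties broken by a fixed rule.

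**LEMMA 4.** *Let $P$ be a piece of positive weight of a group in $S_0$. If $P$ has an $S_0$-anchored terminal $v$ in $A$, then $P$ lies in $\mathrm{main}(A)$.*

*Proof.* We consider only pieces of groups in $S_0$. Let $I$ be an interval containing $v$. The part of the walk inside $I$ and the pieces meeting $I$ form a connected subgraph. With the pieces free, it costs at most $|I|$. By Lemma 3, some component $M(I)$ of $(V,U)$ contains all of these pieces except for weight at most $|I|$. As $v$ is anchored, the pieces meeting $I$ that lie in $M(I)$ weigh more than $2|I|$.

It follows that $M(I)=M(I')$ whenever $I\subseteq I'$ and $|I'|\le2|I|$. If $|I|$ is smaller than the weight of $P$, then $P$ lies in $M(I)$. If $I$ is the whole segment, then $M(I)=\mathrm{main}(A)$. If the segment has length zero, we are done. Otherwise, start with a short interval of positive length around $v$ and enlarge it to the whole segment, at most doubling its length each time. ∎

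Let $S\subseteq Q$. Call a piece of a group $i\in S$ *cheap for $S$* if it has weight zero, or if for some $j\in S\setminus\{i\}$ it has a terminal that is not $(S\setminus\{j\})$-anchored.

**LEMMA 5.** *The pieces that are cheap for $S$ have total weight at most $48\,c(O)$.*

*Proof.* For each cheap piece of positive weight, fix an index $j$ other than that of its own group, and an interval $I$ that the piece meets, such that $\nu_{S\setminus\{j\}}(I)\le3|I|$. Color the groups red or blue, independently and uniformly. Select such a piece if its own group is blue and its index $j$ is red. This happens with probability $1/4$.

Among the intervals of the selected pieces, choose a subfamily with the same union in which no point lies in more than two intervals. Its total length is at most $4c(O)$. The pieces of blue groups that meet one of its intervals $I$ weigh at most $3|I|$. Every selected piece meets one of its intervals. So the selected pieces always weigh at most $12c(O)$, and the lemma follows by taking expectations. ∎

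### 3.2. Witnesses for paths.

Call a bridge $h$ of $U$ *bypassed by $O$* if, for some component $A$ of $O$, the edge $h$ lies in $\mathrm{main}(A)$ and $A-h$ contains a path between the two components of $\mathrm{main}(A)-h$.

**LEMMA 6.** *For every $S\subseteq Q$ there are edge sets $D_j(S)$, $j\in S$, that do not depend on $Q_0$, have total cost at most $52\,c(O)$, and have the following property. Let $j\in S$, suppose $Q\cap Q_0=S\setminus\{j\}$, and let $X$ separate a pair of $g_j$ with requirement $r$. Then either*

(a) *$|\delta_{U\cup D_j(S)}(X)|\ge r$, or*

(b) *$r=2$, and $\delta_U(X)$ consists of one edge, which is bypassed by $O$.*

*Proof.* Let $T$ be the set of terminals of those pieces of groups in $S$ that are not cheap for $S$. Double every edge of $O$, and apply Theorem 5 to all vertices outside $T$, discarding loops. We obtain a multigraph $\Gamma$ on $T$ in which edge-connectivities are twice those in $O$. Each edge of $\Gamma$ stands for a walk in $O$, and these walks use each edge of $O$ at most twice in total.

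A vertex of $T$ is a *witness for $j$* if $j$ is the only group of $S$ with a non-cheap piece having that vertex as a terminal. Let $D_j(S)$ consist of the cheap pieces of $j$ and the walks of all edges of $\Gamma$ incident to witnesses for $j$. Each walk is taken by at most two groups. By Lemma 5, the total cost is at most $48c(O)+4c(O)$.

Let $Z=\delta_{U\cup D_j(S)}(X)$, and suppose $|Z|<r$. The piece satisfying the separated pair is then not cheap, so both ends of the pair are in $T$. Let $A$ be the component of $O$ containing them. At least $2r$ edges of $\Gamma$ inside $A$ cross $X$, and the walks of at most $2|Z|<2r$ of them use $Z$. So some edge $uv$ of $\Gamma$ inside $A$ crosses $X$ and has a walk that avoids $Z$.

This walk contains an edge of $\delta(X)\setminus Z$, so it is not contained in $D_j(S)$. Hence neither $u$ nor $v$ is a witness for $j$. Each is therefore a terminal of a non-cheap piece of a group in $S\setminus\{j\}$. Such a piece has positive weight, and its terminals are $(S\setminus\{j\})$-anchored. By Lemma 4, both $u$ and $v$ lie in $\mathrm{main}(A)$.

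Since $X$ separates $u$ from $v$, the set $Z$ contains an edge $h$ of $\mathrm{main}(A)$. Thus $r=2$ and $Z=\delta_U(X)=\{h\}$. The walk of $uv$ shows that $h$ is bypassed. ∎

If all requirements equal one, case (b) cannot occur. Taking $Q=S$ to be the whole list and $O$ to be optimal, we see that GATHER alone is a $(6,52,1)$-weak scheme for Steiner forest.

### 3.3. Protecting the bridges.

An edge set $F$ *covers* a bridge $h$ of $U$ if $h$ is not a bridge of $U\cup F$. The scheme W for $\mathrm{SND}_2$, on a list $R$ of length $n$, is the following.

1. *Gathering Step:* Put each index into $Q_0$ independently with probability $1/2$, and buy $U=\mathrm{GATHER}(Q_0)$.
2. *Voting Step:* Draw $t=\lceil512\ln(2|E|(n+1))\rceil$ independent index sets $Q$, each containing every index independently with probability $1/8$. Call a bridge of $U$ *popular* if at least $t/128$ of the networks $F_Q$ cover it.
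3. *Protection Step:* Make $U$ free, and use Jain's algorithm to join the ends of every popular bridge by two edge-disjoint paths. Return these edges together with $U$.

**LEMMA 7.** *The scheme satisfies (1) with $C=518$.*

*Proof.* Put $x_e=1$ for $e\in U$. For other edges, let $x_e$ be the minimum of $1$ and $128$ times the fraction of the $t$ networks that contain $e$. Suppose $X$ separates the ends of a popular bridge $h$ and $\delta_U(X)=\{h\}$. Every network covering $h$ has an edge in $\delta(X)\setminus U$, so $x(\delta(X))\ge2$. All other cuts separating these ends already contain two edges of $U$.

By Theorem 4, the Protection Step costs at most $2\cdot128\cdot2\,\mathsf{opt}(R)\le512\,\mathsf{solo}(R)$. Add (5). ∎

To prove (2), fix $Q_0$ and hence $U$. Let $Q$ be a random set as in the Voting Step, and use the definitions of sections 3.1 and 3.2 with $O=F_Q$. Note that $F_Q$ covers every bridge that it bypasses.

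Root each component of $U$ at some vertex. A bridge is *above* a bridge $h$ if it separates $h$ from the root. The bridges above $h$ are linearly ordered. A *link* is a set of consecutive bridges on a path to a root, together with a subset of $F_Q$ that covers them. Its cost is the cost of that subset.

**LEMMA 8.** *For each $Q$ there is a family of links, of total cost at most $4c(F_Q)$, such that every bridge bypassed by $F_Q$ belongs to one of them.*

*Proof.* Let $A$ be a component of $F_Q$, and remove from it the edges of $\mathrm{main}(A)$. In each remaining component, walk around a spanning tree, and cut the closed walk at its visits to $\mathrm{main}(A)$. The resulting walks between vertices of $\mathrm{main}(A)$ cost at most $2c(A)$ in total. Each covers all bridges that separate its two ends. These bridges form at most two consecutive runs on paths to the root, so each walk gives at most two links.

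Suppose $h$ is bypassed through $A$. A minimal path in $A-h$ between the two sides of $\mathrm{main}(A)-h$ uses no edge of $\mathrm{main}(A)$. Hence one of the remaining components meets both sides, and one of its walks has its ends on different sides. ∎

For $j\notin Q_0$, call a bridge $h$ of $U$ *critical for $j$* if
$$\Pr[F_Q\text{ bypasses }h\mid j\in Q]\ge\tfrac12\qquad\text{and}\qquad\Pr[F_Q\text{ covers }h\mid j\notin Q]<\tfrac1{64}.$$
If $h'$ is critical for some $i\ne j$, then
$$\Pr[F_Q\text{ covers }h'\mid j\in Q]\le\Pr[i\in Q]+\frac{\Pr[F_Q\text{ covers }h',\ i\notin Q]}{\Pr[j\in Q]}\le\frac18+\frac18=\frac14.\tag{6}$$
In particular, no bridge is critical for two groups.

Assign each link of Lemma 8 that contains a critical bridge to the group for which its highest critical bridge is critical. Let $L_j$ be the union of the edge sets of the links assigned to $j$. Then
$$\sum_{j\notin Q_0}c(L_j)\le4c(F_Q)\le8\,\mathsf{opt}(R).\tag{7}$$

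**LEMMA 9.** *If $h$ is critical for $j$, then $\Pr[L_j\text{ covers }h\mid j\in Q]\ge1/4$.*

*Proof.* Let $h'$ be the lowest bridge above $h$ that is critical for another group, if there is one. This bridge does not depend on $Q$. Condition on $j\in Q$. By (6), with probability at least $1/2-1/4$ the network $F_Q$ bypasses $h$ and does not cover $h'$. A link containing $h$ then does not contain $h'$, or any bridge above $h'$. It is therefore assigned to $j$. ∎

**LEMMA 10.** *The scheme satisfies (2) with $\gamma=1$ and $K=7681$.*

*Proof.* In a run on $R_{-j}$, the set $Q_0$ is distributed as in a run on $R$ conditioned on $j\notin Q_0$. The voting sets are distributed as $Q$ conditioned on $j\notin Q$. Fix $Q_0$ with $j\notin Q_0$, and let $H\supseteq U$ be the output of the run on $R_{-j}$.

Call the run *successful* if every bridge $h$ with $\Pr[F_Q\text{ covers }h\mid j\notin Q]\ge1/64$ is popular. By the Chernoff bound, the run fails with probability at most $|E|e^{-t/512}\le1/n$. Since $\mathsf{opt}(g_j\mid H)\le\mathsf{opt}(R)$ always holds, failures contribute at most $\mathsf{opt}(R)$ to the left-hand side of (2).

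Suppose the run is successful. For $Q\ni j$, write $D_j$ for the set $D_j((Q\cap Q_0)\cup\{j\})$ of Lemma 6, with $O=F_Q$. Put $x_e=1$ for $e\in H$, and for other edges put
$$x_e=\min\{1,\ 2\Pr[e\in D_j\mid j\in Q]+4\Pr[e\in L_j\mid j\in Q]\}.$$
We claim that $x$ satisfies the cut constraints of $g_j$. Let $X$ separate a pair with requirement $r$, put $Z=\delta_H(X)$, and assume $|Z|<r$. There are two cases.

*Case 1: $\delta_U(X)=\{h\}$, where $\Pr[F_Q\text{ bypasses }h\mid j\in Q]\ge1/2$.* Then $r=2$ and $Z=\{h\}$. So $H$ does not cover $h$, and $h$ was not popular. As the run is successful, $h$ is critical for $j$. By Lemma 9, given $j\in Q$, the set $L_j$ has an edge in $\delta(X)\setminus Z$ with probability at least $1/4$. Hence $x(\delta(X)\setminus Z)\ge1$.

*Case 2: otherwise.* Given $j\in Q$, alternative (a) of Lemma 6 holds with probability at least $1/2$. Call this event $\mathcal E$. When it occurs, $D_j$ has at least $r-|Z|$ edges in $\delta(X)\setminus Z$. Each edge of $\delta(X)\setminus Z$ has $x_e\ge\Pr[e\in D_j\mid\mathcal E,\ j\in Q]$. Hence $x(\delta(X)\setminus Z)\ge r-|Z|$.

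This proves the claim. By Theorem 4, with $H$ free,
$$\mathsf{opt}(g_j\mid H)\le4\,\mathbf E_Q[c(D_j)\mid j\in Q]+8\,\mathbf E_Q[c(L_j)\mid j\in Q].$$
We have $\Pr[j\notin Q_0]=1/2$ and $\Pr[j\in Q]=1/8$. Removing both conditions and summing over $j$ therefore gives
$$\sum_j\mathbf E[\mathsf{opt}(g_j\mid\mathrm W(R_{-j}))]\le\mathsf{opt}(R)+16\,\mathbf E_{Q,Q_0}\sum_{j\in Q\setminus Q_0}\big(4c(D_j)+8c(L_j)\big).\tag{8}$$

For fixed $Q$, the set $Q\cap Q_0$ is a uniformly random subset of $Q$. Substituting $S=(Q\cap Q_0)\cup\{j\}$, with $S$ also uniform among the subsets of $Q$, we obtain from Lemma 6 that
$$\mathbf E_{Q_0}\sum_{j\in Q\setminus Q_0}c(D_j)=\mathbf E_S\sum_{j\in S}c(D_j(S))\le52\,c(F_Q)\le104\,\mathsf{opt}(R).$$
With (7), the right-hand side of (8) is at most $(1+16(416+64))\,\mathsf{opt}(R)=7681\,\mathsf{opt}(R)$. ∎

*Proof of Theorem 2.* The problem $\mathrm{SND}_2$ is closed under our two operations. By Lemmas 7 and 10, W is a polynomial-time $(518,7681,1)$-weak scheme. Apply Theorem 3, using Jain's algorithm with $\rho=2$. Here $m=30724$ and $N=11$. ∎

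The remaining entries of Table 1 follow from Corollary 1 and Theorem 1.

## 4. A limit of the characterization.

Statement (iv) of Theorem 1 implies an $O(\log n)$ competitive ratio. That weaker guarantee does not suffice for strictness, even when it holds in every order.

**PROPOSITION 1.** *There is a problem that has a $(1+\ln n)$-competitive online algorithm for every arrival order, but no $O(1)$-approximate and $O(1)$-group-strict algorithm.*

*Proof.* Let $f(u)=u/(1+\ln u)$. Take the set cover instances on $\{1,\dots,p\}$, for all $p$, in which every nonempty subset $A$ is available at cost $f(|A|)$ or for free. A group is a set of points to be covered. Points in free sets can be ignored. Since $f$ is nondecreasing and subadditive on the positive integers, covering $u$ other points costs exactly $f(u)$.

The online algorithm buys the set of uncovered points of each arriving group. Let the nonempty sets it buys have sizes $u_j$, with sum $u$. Since $1+\ln u\le(1+\ln u_j)(1+\ln(u/u_j))$, its cost is
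$$\sum_jf(u_j)\le f(u)\sum_j\frac{u_j}u\Big(1+\ln\frac u{u_j}\Big)\le(1+\ln n)f(u).$$

Now let no set be free, and let the groups be $n\ge2$ distinct uniformly random points. On $R_{-j}$, an $\alpha$-approximate algorithm spends at most $\alpha n$ in expectation. It therefore covers at most $\alpha n(1+\ln p)$ points in expectation. The omitted point is uniform among $p-n+1$ candidates, so the probability that it is covered tends to zero as $p\to\infty$. The total cost of the omitted groups thus tends to $n=(1+\ln n)\,\mathsf{opt}(R)$. Hence $\beta\ge1+\ln n$ for every $n$. ∎
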